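# Stability Thresholds of Split Federated Learning With Personalized Cut Layers and Unequal Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless split federated learning (SFL) adapts the cut layer to each client and each round, and allows different learning rates on the two sides of the cut. We show that this combination can make training diverge, even when all losses are strongly convex with a common minimizer and both learning rates are arbitrarily small. For schedules whose distribution of cuts is stationary, including those driven by independent fading, we find the exact worst-case stability threshold in closed form for every cut distribution. Below it we prove a convergence bound that allows local iterations, gradient noise and client sampling. Above it we construct divergent quadratic losses. For arbitrary schedules with $K$ available cuts, learning-rate ratio $r>1$ and condition number $\kappa$, we prove that the threshold on $(\kappa-1)/(\kappa+1)$ is $2\sqrt r/(r+1)+\Theta(K^{-2/3})$. For large $K$ this is below every stationary threshold, so the order in which clients are scheduled can by itself decide convergence.**

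***Index Terms*—Split federated learning, model splitting, client sampling, learning rate, stability.**

## I. Introduction

Split federated learning (SFL) [2] lets resource-limited clients train a large model by running its first layers and leaving the rest to a server. In a wireless network, the best split point depends on the client's processor and channel. Xie *et al.* [1] therefore choose a cut layer for each client in each round, train the two sides with learning rates $\eta_{\rm c}$ and $\eta_{\rm s}$, and average the resulting models layer by layer. Their convergence bound depends on the schedule through its class imbalance, and their cuts are chosen for latency alone.

We ask whether the cuts can also decide whether this mechanism converges. Two features make the question nontrivial. 1) *Client-dependent scaling*: If $\eta_{\rm c}\ne\eta_{\rm s}$, the same layer is trained at different rates by different clients. The aggregated update then need not descend any weighted average of their losses. 2) *Time-varying scheduling*: The scaling changes between rounds, and a sequence of individually stable updates can be unstable.

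Several works analyze the convergence of SFL. Han *et al.* [3] treat heterogeneous data. Dachille *et al.* [4] show that, with one server-side model per client and a single learning rate, convergence does not depend on the cut. The bounds in [5], [6] allow client-specific cuts, which matter there because some layers are synchronized less often than others. Separate client and server learning rates appear in [7], and the server rate is deliberately increased in [8]. The effect studied here needs unequal cuts and unequal rates together, and it persists when every layer is synchronized after every step.

Client-dependent scaling has also been studied in federated learning. The closest work is that of Wang *et al.* [9], who show that local preconditioners bias the limit point. Their convergence theorem assumes that the local updates are contractive. The same bias is addressed in [10], and Charles and Rush [11] show that federated updates need not be gradient fields. These results do not give a stability threshold for client-dependent scaling.

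The best general condition that we know comes from Strang's bound on Jordan products [12]. Applied to the present mechanism, it gives stability when $(\sqrt\kappa-1)(\sqrt r-1)<2$, where $\kappa$ is the condition number and $r$ is the ratio of the learning rates. It ignores both the number of cuts and their distribution. Two ideas from control theory also inform our analysis. Diagonal scalings can give exact robustness tests for positive systems [13], and switching can destabilize a family whose averages are all stable [14].

We use the nested structure of cut layers to obtain sharp thresholds. Our contributions are as follows:

- We introduce the *cut dispersion* $\Lambda$, an explicit function of the cut distribution, and prove that stationary schedules have their threshold exactly at $\frac{\kappa-1}{\kappa+1}\sqrt\Lambda=1$. This strictly improves on Strang's condition whenever $r>1$.
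- We determine the worst distribution on $K$ cuts. We also show that any two distinct cuts with unequal rates diverge on some strongly convex losses.
- For arbitrary schedules, we prove that Strang's condition becomes necessary as $K\to\infty$, and that the gap at finite $K$ has exact order $K^{-2/3}$.

Section II describes the system. Sections III and IV treat stationary and arbitrary schedules. Section V evaluates the thresholds, and Section VI concludes. Table I lists the notation.

**TABLE I: Notation Summary**

| Notation | Definition |
|---|---|
| $S$; $K$ | Number of layers; number of available cuts |
| $a\eta$; $b\eta$ | Client-side and server-side learning rates |
| $r$; $\tau$ | Ratio of the larger rate to the smaller; $\frac12\ln r$ |
| $\kappa$; $m$; $\gamma$ | $L/\mu$; $(L+\mu)/2$; $(\kappa-1)/(\kappa+1)$ |
| $D_s$ | Scaling matrix of cut $s$ |
| $\pi$; $\Lambda(\pi)$ | Cut profile; cut dispersion |

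## II. System Model and Learning Mechanism

### A. SFL With Personalized Cut Layers

The model $w\in\mathbb R^n$ consists of $S$ nonempty layers, and $P_s$ is the orthogonal projection onto the first $s$ of them. There are finitely many clients, and client $u$ has loss $L_u$. The global loss is a weighted average of the $L_u$, with minimizer $w^*$. Write $\eta_{\rm c}=a\eta$ and $\eta_{\rm s}=b\eta$, where $\min\{a,b\}=1$ and $\max\{a,b\}=r$. A cut $s\in\{1,\dots,S\}$ scales the gradient by
$$D_s=aP_s+b(I-P_s).$$
As in [1], round $i$ has three steps.

1) **Client sampling and model splitting**: The server chooses cuts $s_{u,i}$ and weights $p_{u,i}\ge0$ with $\sum_up_{u,i}=1$. Unscheduled clients have weight zero. These choices may be random and may depend on the history $\mathcal F_i$ of earlier rounds.

2) **Model training**: Starting from $w_{u,i,0}=w_i$, each scheduled client and its server-side model perform $J$ iterations
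$$w_{u,i,j+1}=w_{u,i,j}-\eta D_{s_{u,i}}\tilde\nabla L_u(w_{u,i,j}).\tag{1}$$

3) **Model aggregation**: The server sets $w_{i+1}=\sum_up_{u,i}w_{u,i,J}$.

**Assumption 1.** Each $L_u$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Given everything that precedes it, including the current schedule, each stochastic gradient $\tilde\nabla L_u$ is unbiased and has variance at most $\sigma^2$.

Put $\kappa=L/\mu$, $m=(L+\mu)/2$ and $\gamma=(\kappa-1)/(\kappa+1)$. Assumption 1 implies the standard inequality [15, Theorem 2.1.12], which we write as
$$\|\nabla L_u(w^*+x)-\nabla L_u(w^*)-mx\|\le\gamma m\|x\|.\tag{2}$$

Quadratics realize every gradient that (2) allows. Given $x\ne0$ and $\|e\|\le\gamma\|x\|$, let $E(x,e)$ be $\|e\|/\|x\|$ times the Householder reflection that exchanges the directions of $x$ and $e$. Use the identity in place of the reflection if the directions agree or $e=0$. Then $E=E(x,e)$ is symmetric, and
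$$Ex=e,\qquad\|E\|\le\gamma,\qquad\mu I\preceq m(I-E)\preceq LI.\tag{3}$$

### B. Cut Profile and Stability Threshold

The *cut profile* of round $i$ is
$$\pi_{s,i}=\mathbb E\Big[\sum\nolimits_up_{u,i}\mathbf 1\{s_{u,i}=s\}\,\Big|\,\mathcal F_i\Big].$$
A schedule is *stationary with profile $\pi$* if $\pi_{s,i}=\pi_s$ for all $i$. Fixed assignments are stationary. Under i.i.d. fading, so is every rule that uses only fixed client parameters, the current channels and fresh randomness, as the per-round optimization of [1] does.

**Definition 1.** Fix $a$, $b$ and $J$. A value $\gamma\in[0,1)$ is *safe* for a class of schedules if the following holds for all losses that satisfy Assumption 1 with this $\gamma$ and have a common minimizer. With exact gradients and all sufficiently small $\eta$, every schedule in the class gives $\mathbb E\|w_i-w^*\|^2\to0$ from every $w_0$. The *threshold* of the class is the supremum of its safe values.

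**Example 1.** Take two scalar layers, $J=1$ and $\eta_{\rm s}=5\eta_{\rm c}$. Two equally weighted clients have losses $\frac12w^{\mathsf T}H_uw$ with the positive definite matrices
$$H_1=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad H_2=\begin{pmatrix}11&11\\11&12\end{pmatrix}.$$
Client 1 is cut between the layers and client 2 after both. Then $w_{i+1}=(I-\eta A)w_i$, where
$$A=\tfrac12\big(\mathrm{diag}(1,5)H_1+H_2\big)=\tfrac12\begin{pmatrix}16&13\\21&17\end{pmatrix}.$$
Since $\det A=-1/4$, the matrix $A$ has a negative eigenvalue. Training diverges from almost every $w_0$, for every $\eta>0$. Further layers with a common quadratic loss can be added on either side.

**Remark 1.** If each client in Example 1 holds one of two classes, the scheduled data are perfectly balanced, and the bound of [1, Theorem 1] would give linear convergence. Its proof uses one client–server partition for all clients, and the example shows that it does not extend to personalized cuts. The experiments of [1] list a single learning rate, for which the problem does not arise.

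## III. Convergence Analysis for Stationary Schedules

### A. Convergence Bound

Let $\zeta=\max_u\|\nabla L_u(w^*)\|$. Let $\beta$ be a bound, valid in every round, on the norm of $\mathbb E[\sum_up_{u,i}D_{s_{u,i}}\nabla L_u(w^*)\mid\mathcal F_i]$. This is a bias of the kind studied in [9]. One can always take $\beta=r\zeta$, which is zero when the minimizer is common.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that a symmetric matrix $W$ with $r^{-1}I\preceq W\preceq I$ and a number $\alpha>0$ satisfy*
$$m\sum\nolimits_s\pi_{s,i}\big(\langle D_sWx,x\rangle-\gamma\|D_sWx\|\|x\|\big)\ge\alpha\|x\|^2\tag{4}$$
*for all $x$ and $i$. If $\eta J\le\alpha/(48r^2L^2)$, then*
$$\mathbb E\|w_i-w^*\|^2\le r(1-\eta J\alpha)^i\|w_0-w^*\|^2+\frac{2r\beta^2}{\alpha^2}+\frac{24r^3\eta(J\zeta^2+\sigma^2)}{\alpha}.\tag{5}$$

*Proof:* See Appendix A. ∎

### B. Cut Dispersion

The mean scaling $\bar D=\sum_s\pi_sD_s$ multiplies layer $l$ by
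$$d_l=b+(a-b)\sum\nolimits_{s\ge l}\pi_s.$$
Thus $d_1=a$, and the same formula defines $d_{S+1}=b$. The *cut dispersion* is
$$\Lambda(\pi)=\sum_{s=1}^S\frac{(a+b)\,\pi_s}{d_s+d_{s+1}}.\tag{6}$$
It is the square of the best constant in a reverse triangle inequality.

**Lemma 2.** *For every $y$,*
$$\sum\nolimits_s\pi_s\|D_sy\|\le\sqrt{\Lambda(\pi)}\,\|\bar Dy\|,\tag{7}$$
*and equality holds for some $y\ne0$.*

*Proof:* See Appendix B. ∎

### C. Exact Stability Threshold

**Theorem 1.** *The threshold of the stationary schedules with profile $\pi$ is $\Lambda(\pi)^{-1/2}$. More precisely:*

1) *If $\gamma^2\Lambda(\pi)<1$ and Assumptions 1 and 2 hold, then Lemma 1 applies to every such schedule with $\alpha=m\big(1-\gamma\sqrt{\Lambda(\pi)}\big)$.*

2) *If $\gamma^2\Lambda(\pi)>1$, there are quadratic losses with a common minimizer that satisfy Assumption 1, and a fixed assignment with profile $\pi$, for which $\|w_i-w^*\|$ grows exponentially from almost every $w_0$. This holds with exact gradients and full participation, for every $\eta>0$ if $J=1$ and for all sufficiently small $\eta$ if $J>1$.*

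*Proof:* See Appendix C. ∎

**Corollary 1.** *Let $r>1$ and $\tau=\frac12\ln r$. Then $\Lambda(\pi)\ge1$, with equality only when a single cut is used. The maximum of $\Lambda$ over profiles on $K$ given cuts is*
$$\Lambda_K=\frac{K\tanh(\tau/K)}{\tanh\tau},\tag{8}$$
*which increases to $\Lambda_\infty=\tau/\tanh\tau$.*

*Proof:* Put $\tau_s=\frac12|\ln(d_s/d_{s+1})|$. These numbers sum to $\tau$, and $\tau_s>0$ exactly when $\pi_s>0$. Since $d_s-d_{s+1}=(a-b)\pi_s$, we have
$$\Lambda(\pi)=\frac{\sum_s\tanh\tau_s}{\tanh\tau}.$$
The claims follow from strict concavity of $\tanh$ on $[0,\infty)$. The maximum is attained by choosing $\pi$ so that the $K+1$ distinct values of $d_l$ form a geometric progression. ∎

**Remark 2.** A stationary profile is safe for every condition number if and only if the two rates are equal or only one cut is used. The threshold depends on the ordered weights of the cuts, but not on their distance from one another or on the layer sizes.

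## IV. Stability Under Arbitrary Schedules

We now let the profile change freely, as it may under correlated fading, mobility or round-robin sampling. Fix $r>1$ and a set of $K\ge2$ cuts. Let $\gamma_K$ be the threshold of all schedules that use these cuts, and put
$$\gamma_\infty=\frac{2\sqrt r}{r+1}=\operatorname{sech}\tau.$$
Strang's condition is $\gamma<\gamma_\infty$.

### A. Reduction to Continuous Time

Call a nonvanishing, locally Lipschitz curve $x(t)$ *$\gamma$-admissible* if, with $v=x/\|x\|$,
$$\frac{\dot x}{\|x\|}=\sum\nolimits_sq_sD_s(e_s-v)\quad\text{for almost every }t.\tag{9}$$
Here $q(t)$ is a probability vector on the $K$ cuts, $\|e_s(t)\|\le\gamma$, and both are measurable.

**Lemma 3.**

1) *Suppose that there are $C,c>0$ such that every $\gamma'$-admissible curve satisfies $\|x(t)\|\le Ce^{-ct}\|x(0)\|$. Then $\gamma_K\ge\gamma'$.*

2) *Suppose that a $\gamma$-admissible curve uses one cut at a time, switches finitely often, and has $x(T)=\rho x(0)$ with $\rho>1$. Then $\gamma$ is not safe. Divergence occurs for all small $\eta$ under a cyclic schedule of finitely many clients, each with a quadratic loss and a permanent cut.*

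*Proof:* See Appendix D. ∎

### B. Threshold for $K$ Cuts

**Theorem 2.**

1) *Let $\gamma_0=\operatorname{sech}((1-1/K)\tau)$. If $\gamma<\gamma_0$ and Assumptions 1 and 2 hold, then Lemma 1 applies to every schedule on the $K$ cuts with $\alpha=m(\gamma_0-\gamma)/r$.*

2) *There are constants $c_r,C_r>0$, depending only on $r$, such that*
$$\gamma_\infty+c_rK^{-2/3}\le\gamma_K\le\gamma_\infty+C_rK^{-2/3}.\tag{10}$$

*Proof:* See Appendix E. ∎

The exponent has a simple interpretation. In the unstable solution, the error is a wave that travels through the layers with the cut at its crest. Layers ahead of the crest grow under the larger learning rate, and layers behind it decay under the smaller one. A wave spread over $N$ cuts loses order $N^{-2}$ because the cuts are discrete. It loses order $N/K$ because it must restart after crossing the model. The losses balance at $N=K^{1/3}$, and the lower bound in (10) shows that no schedule achieves a better order.

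**Corollary 2.** *Let $\gamma_\infty<\gamma<\Lambda_\infty^{-1/2}$ and let $K$ be large. There are clients with permanent cuts and quadratic losses, satisfying Assumption 1 with a common minimizer, such that for all small $\eta$ a cyclic schedule diverges while every i.i.d. sampling rule converges.*

*Proof:* The interval for $\gamma$ is nonempty because $2\tau<\sinh2\tau$. Take the clients that give the upper bound in (10) through Lemma 3. Sampling them i.i.d. is stationary, so Theorem 1 and Corollary 1 give (5) with $\alpha=m(1-\gamma\sqrt{\Lambda_\infty})$ and $\beta=\zeta=\sigma=0$. ∎

**Remark 3.** The instability disappears if each learning rate is attached to a layer, wherever that layer is executed. All clients then share one scaling $D$, and (4) holds with $W=D^{-1}$ and $\alpha=\mu$. The local correction of [9] has the same effect to first order in $\eta$.

## V. Numerical Results

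Table II converts the thresholds into critical condition numbers through $\kappa=(1+\gamma)/(1-\gamma)$. The entries are evaluations of (6), (8) and the limit in (10). No training simulation is involved.

**TABLE II: Critical Condition Number**

| $r$ | Two equally weighted cuts | Worst stationary, $K=2$ | Worst stationary, $K\to\infty$ | Arbitrary, $K\to\infty$ |
|---|---|---|---|---|
| 2 | 142.0 | 137.9 | 102.7 | 34.0 |
| 5 | 34.0 | 29.4 | 21.3 | 6.85 |
| 10 | 21.9 | 16.8 | 11.7 | 3.71 |

As $r\to1$, the last two columns are asymptotic to $48/\ln^2r$ and $16/\ln^2r$. In this limit, stationarity triples the tolerable condition number. The permitted mismatch is small in either case. For $\kappa=10^4$ and many cuts, the rates may differ by about 7% under stationary schedules and by about 4% under arbitrary ones.

## VI. Conclusion

When the two learning rates differ, cut layer selection affects stability as well as latency. We found the exact threshold for every stationary cut profile. For arbitrary schedules, we found the limiting threshold and the order of its finite-$K$ correction, but not the constant in that correction. The thresholds are worst-case statements for SFL with one server-side model per client. The divergent examples belong to every loss class that contains strongly convex quadratics, whereas our convergence guarantees require strong convexity.

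## Appendix

### A. Proof of Lemma 1

Put $h=\eta J$, $x=w_i-w^*$, $x^+=w_{i+1}-w^*$ and $\Gamma=L\|x\|+\zeta+\sigma/\sqrt J$. Condition (4) forces $\alpha\le rL$, so $hrL\le1/48$ and $h\alpha<1$.

Condition on $\mathcal F_i$ and the current schedule. For a scheduled client $u$, let $\phi$ be the largest root-mean-square norm of $w_{u,i,j}-w_i$ over $j\le J$. The noise terms are martingale differences, so summing (1) gives
$$\phi\le hr(L\|x\|+\zeta+L\phi)+\eta r\sigma\sqrt J,\qquad\text{and hence}\qquad\phi\le2hr\Gamma.\tag{11}$$
It follows that
$$x^+-x=-h\sum\nolimits_up_{u,i}D_{s_{u,i}}\nabla L_u(w_i)+Z+R,$$
where $Z$ has mean zero and $R$ has root-mean-square norm at most $2h^2r^2L\Gamma$. The root-mean-square norm of $x^+-x$ is at most $2hr\Gamma$.

Let $V(x)=\langle Wx,x\rangle$. Expand $V(x^+)$, apply (2), and average over the schedule using (4). Since $L\|x\|\le\Gamma$, this gives
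$$\mathbb E[V(x^+)\mid\mathcal F_i]\le V(x)-2h\alpha\|x\|^2+2h\beta\|x\|+8h^2r^2\Gamma^2.$$
We have $2\beta\|x\|\le\frac\alpha2\|x\|^2+2\beta^2/\alpha$. The bound on $h$ also gives
$$8hr^2\Gamma^2\le\tfrac\alpha2\|x\|^2+24r^2\eta(J\zeta^2+\sigma^2).$$
Because $V(x)\le\|x\|^2$, we obtain
$$\mathbb E[V(x^+)\mid\mathcal F_i]\le(1-h\alpha)V(x)+h\Big(\frac{2\beta^2}\alpha+24r^2\eta(J\zeta^2+\sigma^2)\Big).$$
Iterating and using $\|x\|^2\le rV(x)$ proves (5).

### B. Proof of Lemma 2

The case $a=b$ is trivial, so assume $a\ne b$. Put $c_s=(d_s+d_{s+1})/(a+b)$. Then $\Lambda=\sum_s\pi_s/c_s$ and
$$(a^2-b^2)\pi_sc_s=d_s^2-d_{s+1}^2.$$
Summing over $s$ gives $\sum_s\pi_sc_s=1$. On layer $l$, the matrix $\sum_s\pi_sc_sD_s^2$ therefore acts as
$$b^2+(a^2-b^2)\sum\nolimits_{s\ge l}\pi_sc_s=d_l^2.$$
That is,
$$\sum\nolimits_s\pi_sc_sD_s^2=\bar D^2.\tag{12}$$
The Cauchy–Schwarz inequality now yields
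$$\Big(\sum\nolimits_s\pi_s\|D_sy\|\Big)^2\le\Big(\sum\nolimits_s\frac{\pi_s}{c_s}\Big)\sum\nolimits_s\pi_sc_s\|D_sy\|^2=\Lambda\|\bar Dy\|^2.$$
Equality holds if $c_s\|D_sy\|$ does not depend on $s$.

To find such a $y$, note that $d_s$ moves monotonically from $a$ to $b$. The numbers $ac_S/c_s$ therefore lie between $a$ and $b$ and move monotonically to $a$ as $s$ increases. Hence
$$F_s=\frac{(ac_S/c_s)^2-b^2}{a^2-b^2}$$
satisfies $0\le F_1\le\dots\le F_S=1$. Choose a unit vector $y$ with $\|P_sy\|^2=F_s$ for all $s$. Since $\|D_sy\|^2=b^2+(a^2-b^2)F_s$, we get
$$c_s\|D_sy\|=ac_S\quad\text{for all }s.\tag{13}$$

### C. Proof of Theorem 1

For part 1, take $W=\bar D^{-1}$. Then $\sum_s\pi_s\langle D_sWx,x\rangle=\|x\|^2$, and Lemma 2 gives $\sum_s\pi_s\|D_sWx\|\le\sqrt\Lambda\|x\|$. This proves (4) with the stated $\alpha$.

For part 2, we have $\Lambda>1$ and so $a\ne b$. Take the unit vector $y$ of (13) and set $x=\bar Dy$. By (12) and (13), $\|x\|=ac_S\sqrt\Lambda$. Thus $\xi=\gamma\|x\|-ac_S$ is positive, and the vectors
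$$e_s=c_sD_sy+\xi y$$
satisfy $\|e_s\|\le\gamma\|x\|$. Moreover, (12) gives
$$\sum\nolimits_s\pi_sD_se_s=\bar D^2y+\xi\bar Dy=\bar Dx+\xi x.$$

For each $s$ with $\pi_s>0$, create a client with weight $\pi_s$, cut $s$ and loss $\frac12w^{\mathsf T}H_sw$, where $H_s=m(I-E(x,e_s))$. Assumption 1 holds by (3). The matrix $A=\sum_s\pi_sD_sH_s$ satisfies
$$Ax=m\sum\nolimits_s\pi_sD_s(x-e_s)=-m\xi x.$$

One round multiplies $w_i$ by $M_\eta=\sum_s\pi_s(I-\eta D_sH_s)^J$. If $J=1$, this matrix has the eigenvalue $1+\eta m\xi>1$. In general, $(I-M_\eta)/(\eta J)\to A$ as $\eta\to0$. By continuity of eigenvalues, $M_\eta$ then has an eigenvalue with real part greater than one for all small $\eta$. The iterates grow exponentially unless $w_0$ is annihilated by a corresponding left eigenvector, which happens only on a proper subspace.

### D. Proof of Lemma 3

*Part 1.* Let $\gamma<\gamma'$, and consider any realization of any schedule with a common minimizer and exact gradients. Put $x_i=w_i-w^*$ and $h=\eta J$, and assume $x_0\ne0$. For small $h$, (11) shows that all local iterates of round $i$ lie within $2hrL\|x_i\|$ of $w_i$.

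Interpolate the $x_i$ linearly, giving each round duration $mh$. The curve does not vanish, and during round $i$,
$$\dot x=-\sum\nolimits_up_{u,i}D_{s_{u,i}}\bar g_u/m,$$
where $\bar g_u$ is the mean of client $u$'s $J$ gradients. We have $\|\bar g_u-\nabla L_u(w^*+x(t))\|\le4hrL^2\|x_i\|$. By (2),
$$\|\bar g_u/m-x(t)\|\le(\gamma+O(h))\|x(t)\|,$$
uniformly over schedules. Averaging the clients that share a cut shows that the curve is $\gamma'$-admissible for small $h$. Hence $\gamma$ is safe.

*Part 2.* Let $s(t)$ and $e(t)$ be the active cut and its vector in (9), and put $E(t)=E(v(t),e(t))$. The curve solves the linear equation
$$\dot x=-D_{s(t)}(I-E(t))x,$$
so its transition matrix over $[0,T]$ has the eigenvalue $\rho>1$.

Partition $[0,T]$ into short intervals on which $s(t)$ is constant, and replace $E(t)$ by its average on each interval. The averages are symmetric, have norm at most $\gamma$, and converge to $E$ in $L^1$ as the mesh shrinks. By Grönwall's inequality the transition matrices converge too. Fix a partition for which the spectral radius exceeds one.

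For an interval of length $\ell$ with cut $s$ and average $\bar E$, create a client with cut $s$ and loss $\frac m2w^{\mathsf T}(I-\bar E)w$. Schedule it alone for $\lfloor\ell/(m\eta J)\rfloor$ consecutive rounds, and cycle through the clients in the order of their intervals. As $\eta\to0$, this client's block of rounds converges to $\exp(-\ell D_s(I-\bar E))$. The matrix of one full cycle therefore has spectral radius greater than one for all small $\eta$.

### E. Proof of Theorem 2

Let the cuts be $t_1<\dots<t_K$.

**1) Explicit bound.** Take $W=(D_{t_1}\cdots D_{t_K})^{-1/K}$, and consider a layer that is on the client side of exactly $k$ cuts. If it is on the client side of $t_j$, then $k\ge K-j+1$ and $B=D_{t_j}W$ acts on it as $(a/b)^{1-k/K}$. Otherwise $k\le K-j$ and $B$ acts as $(a/b)^{-k/K}$.

All these exponents lie in $[(j-K)/K,(j-1)/K]$. The extreme eigenvalues of $B$ thus satisfy $b_-\ge1/r$ and $b_+/b_-\le r^{1-1/K}$. From $(B-b_-I)(b_+I-B)\succeq0$ we obtain the Kantorovich inequality
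$$\langle Bx,x\rangle\ge\frac{\|Bx\|^2+b_-b_+\|x\|^2}{b_-+b_+}\ge\gamma_0\|Bx\|\|x\|.$$
Together with $\|Bx\|\ge\|x\|/r$, this proves (4) for every profile.

**2) Two identities.** From now on, constants depend only on $r$. Put
$$\lambda=\frac2{r+1},\qquad\theta=\frac{r-1}{r+1},\qquad\nu^*=\frac1{r+1}.$$
Write $D_s=I+(r-1)Q_s$, where $Q_s$ projects onto the layers with the larger rate. These projections are nested. For a unit vector $v$, let $\nu_s=\|Q_sv\|^2$. Direct calculation gives
$$\|\lambda D_sv\|^2=2\lambda\langle D_sv,v\rangle-\gamma_\infty^2=\gamma_\infty^2+4\theta(\nu_s-\nu^*),\tag{14}$$
$$D_s(\lambda D_s-I)=(r-1)(Q_s-\nu^*I).\tag{15}$$

**3) Lower bound in (10).** Set
$$C_1=\frac{2(3r+2)^2}\theta,\qquad c_0=\frac{\nu^*}{8C_1},\qquad T=C_2K^{2/3},$$
$$\Delta=\frac{c_0}{2T},\qquad\varepsilon=\frac2{\theta\sqrt T},\qquad\gamma^2=\gamma_\infty^2+\Delta.$$
Take $C_2$ large enough that $T\ge1$, $\gamma<1$, $2(r+1)\Delta\le\theta/8$ and $\varepsilon\le\nu^*/4$.

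For a $\gamma$-admissible curve, define
$$f_s=e_s-\lambda D_sv,\qquad\mathcal E_s=\gamma^2-\|e_s\|^2+\|f_s\|^2,\qquad\mathcal E=\sum\nolimits_sq_s\mathcal E_s.$$
Each $\mathcal E_s$ is nonnegative. By (9) and the first equality in (14),
$$2\lambda\frac{d}{dt}\ln\|x\|=\Delta-\mathcal E.\tag{16}$$
We show that $\mathcal E$ cannot stay small for long.

First, a small $\mathcal E$ forces the active cuts to have $\nu_s$ close to $\nu^*$. Since $\|\lambda D_sv\|\le2$ and $\|e_s\|\le1$, the second equality in (14) gives
$$4\theta|\nu_s-\nu^*|\le3\|f_s\|+(\gamma^2-\|e_s\|^2)+\Delta\le4\sqrt{\mathcal E_s}+\Delta.$$
By Jensen's inequality,
$$\sum\nolimits_sq_s|\nu_s-\nu^*|\le(\sqrt{\mathcal E}+\Delta)/\theta.\tag{17}$$

Second, a small $\mathcal E$ forces every $\nu_k$ near $\nu^*$ to increase. For any cut $k$, we have $\dot\nu_k=2\langle(Q_k-\nu_kI)v,\dot x\rangle/\|x\|$ and $\|(Q_k-\nu_kI)v\|\le1/2$. Nestedness gives $\langle Q_kv,Q_sv\rangle=\min\{\nu_k,\nu_s\}$. Hence (9) and (15) yield
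$$\dot\nu_k\ge2(r-1)\sum\nolimits_sq_s\big(\min\{\nu_k,\nu_s\}-\nu_k\nu_s\big)-r\sqrt{\mathcal E}.$$
The expression in parentheses is 1-Lipschitz in $\nu_s$. If $\nu_k$ lies in the band $\mathcal B=[\nu^*/2,3\nu^*/2]$, its value at $\nu_s=\nu^*$ is at least $\nu^*/4$. Using (17) and then the inequality of arithmetic and geometric means, we find that while $\nu_k\in\mathcal B$,
$$\dot\nu_k\ge\frac\theta2-2(r+1)\Delta-(3r+2)\sqrt{\mathcal E}\ge\frac\theta4-C_1\mathcal E.\tag{18}$$

We claim that $\int\mathcal E\ge c_0$ on every time interval of length $T$. Suppose that this fails on an interval, which we may take to be $[0,T]$. Define
$$\Phi(t)=\frac{\theta t}4-C_1\int_0^t\mathcal E.$$
By (18), while $\nu_k$ stays in $\mathcal B$, its increment is at least that of $\Phi$. In particular, it cannot fall by more than $C_1c_0=\nu^*/8$.

Suppose that $|\nu_k-\nu^*|\le\varepsilon$ at two times $t<t'$. Leaving $\mathcal B$ between them would require a fall within $\mathcal B$, either from $3\nu^*/4$ to $\nu^*/2$ or from $3\nu^*/2$ to $5\nu^*/4$. Neither is possible. Thus $\nu_k$ stays in $\mathcal B$, and
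$$\Phi(t')-\Phi(t)\le2\varepsilon.\tag{19}$$

Let $M(t)=\max_{[0,t]}\Phi$. This function is Lipschitz, with $M(0)=0$ and $0\le\dot M\le\theta/4$, and $\dot M=0$ wherever $M>\Phi$. For each cut $k$, define the closed set
$$\mathcal A_k=\{t\in[0,T]:M(t)=\Phi(t),\ |\nu_k(t)-\nu^*|\le\varepsilon\}.$$
Applying (19) to its first and last points gives $\int_{\mathcal A_k}\dot M\le2\varepsilon$.

The times with $\mathcal E>1/T$ have measure at most $c_0T\le T/2$. At almost every other time, (17) shows that some cut has $|\nu_k-\nu^*|\le\varepsilon$. Consequently,
$$\frac{\theta T}4-\frac{\nu^*}8\le\Phi(T)\le M(T)\le\frac{\theta T}8+2K\varepsilon=\frac{\theta T}8+\frac{4K}{\theta\sqrt T}.$$
With $T=C_2K^{2/3}$ and $C_2$ sufficiently large, this is false for every $K$. The claim follows.

By (16), $2\lambda\ln\|x\|$ falls by at least $c_0/2$ over each interval of length $T$, and rises by at most $c_0/2$ within one. Lemma 3 gives $\gamma_K^2\ge\gamma_\infty^2+\Delta$, which proves the lower bound.

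**4) Upper bound in (10).** We may assume that $K$ is large, since $\gamma_K\le1$ covers the other cases after enlarging $C_r$. Choose one coordinate from each layer $t_k$ and work in their span. Reverse the order of these coordinates if $a=r$. For each $1\le j<K$, some cut then has scaling $1$ on coordinates $k\le j$ and scaling $r$ on coordinates $k>j$. Call it split $j$. The deepest cut acts on this span as $aI$.

Put $\delta=K^{-1/3}$, $j_0=\lceil K/3\rceil$ and $j_1=\lfloor2K/3\rfloor$. For $j_0\delta\le t\le j_1\delta$, define
$$z_k(t)=\begin{cases}\exp(-\theta(t-k\delta)),&k\delta\le t,\\\exp(-r\theta(k\delta-t)),&k\delta>t.\end{cases}$$
Use split $j$ during $[j\delta,(j+1)\delta)$, and write $D$ and $Q$ for its matrices. Then $\dot z=(r-1)(Q-\nu^*I)z$. Summing geometric series gives, uniformly in $t$,
$$\|(I-Q)z\|^2=\frac1{2\theta\delta}+O(1),\qquad\|Qz\|^2=\frac1{2r\theta\delta}+O(1).$$
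The omitted tails are negligible because both $j\delta$ and $(K-j)\delta$ are at least $K^{2/3}/3$. For $v=z/\|z\|$, it follows that $\nu=\|Qv\|^2=\nu^*+O(\delta)$.

This phase lasts $T_0=(j_1-j_0)\delta=\Theta(K^{2/3})$. Set $\omega=2/(\gamma_\infty T_0)$ and $x(t)=\exp(\omega t)v(t)$. With $\chi=\omega-(r-1)(\nu-\nu^*)=O(\delta)$, identity (15) gives
$$\frac{\dot x}{\|x\|}=(r-1)(Q-\nu^*I)v+\chi v=D(e-v),\qquad e=\lambda Dv+\chi D^{-1}v.$$
By (14) and the relation $2\lambda(r-1)=4\theta$, the terms linear in $\nu-\nu^*$ cancel:
$$\|e\|^2\le\gamma_\infty^2+4\theta(\nu-\nu^*)+2\lambda\chi+\chi^2=\gamma_\infty^2+2\lambda\omega+\chi^2=\gamma_\infty^2+O(K^{-2/3}).$$
During this phase, $\ln\|x\|$ increases by $2/\gamma_\infty$.

It remains to restore the initial direction. The initial and final directions have nonnegative coordinates, so the angle between them is some $\psi<2$. Use the deepest cut, and take $e$ of norm $\gamma_\infty$ tangent to the great circle that leads back to the initial direction. Equation (9) becomes $\dot v=ae$ and $\frac d{dt}\ln\|x\|=-a$. The return therefore reduces $\ln\|x\|$ by $\psi/\gamma_\infty<2/\gamma_\infty$.

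The full curve ends at $\rho$ times its starting point, with $\rho>1$. It is $\gamma$-admissible for some $\gamma$ with $\gamma^2=\gamma_\infty^2+O(K^{-2/3})$. Lemma 3 completes the proof.

## References

[1] C. Xie, Z. Chen, W. Yi, H. Shin, and A. Nallanathan, "Tackling class imbalance and client heterogeneity for split federated learning in wireless networks," *IEEE Trans. Wireless Commun.*, 2025.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," in *Proc. NeurIPS*, 2024.

[4] J. Dachille, C. Huang, and X. Liu, "The impact of cut layer selection in split federated learning," arXiv:2412.15536, 2024.

[5] Z. Lin, G. Qu, W. Wei, X. Chen, and K. K. Leung, "AdaptSFL: Adaptive split federated learning in resource-constrained edge networks," arXiv:2403.13101, 2024.

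[6] "Online model splitting and layer migration for split federated learning in wireless networks," arXiv:2612.27874, 2026.

[7] W. Wu, M. Li, K. Qu, C. Zhou, X. Shen, W. Zhuang, X. Li, and W. Shi, "Split learning over wireless networks: Parallel design and resource management," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 4, pp. 1051–1066, 2023.

[8] S. Pal *et al.*, "Server-side local gradient averaging and learning rate acceleration for scalable split learning," arXiv:2112.05929, 2021.

[9] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi, "Local adaptivity in federated learning: Convergence and consistency," arXiv:2106.02305, 2021.

[10] J. Liu, "FedMIX-P: Mixing local and global preconditioners for federated vision and language model training," arXiv:2610.01515, 2026.

[11] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," in *Proc. Algorithmic Learning Theory*, 2022.

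[12] W. G. Strang, "Eigenvalues of Jordan products," *Amer. Math. Monthly*, vol. 69, pp. 37–40, 1962.

[13] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Autom. Control*, vol. 61, no. 7, pp. 1965–1971, 2016.

[14] L. Gurvits, R. Shorten, and O. Mason, "On the stability of switched positive linear systems," *IEEE Trans. Autom. Control*, vol. 52, no. 6, pp. 1099–1103, 2007.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
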